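\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ast}{Ast}
\DeclareMathOperator{\Jac}{Jac}

\title{Sharp Thresholds for the Robustness of Nearest Neighbors\\
to Adversarial Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are noisy, the $k$-nearest neighbor classifier needs more neighbors
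to resist adversarial examples than to be accurate. Wang, Jha and Chaudhuri
proved that, with $n$ samples in $\R^d$, order $\sqrt{dn\log n}/\Delta$ neighbors
suffice in regions where the label probability is $\Delta$ away from $1/2$. Later
work reduced this to order $d\log n/\Delta^2$. We find the threshold itself,
including its leading constant. Let $I(\Delta)=-\frac12\log(1-4\Delta^2)$. For
arbitrary distributions, the threshold is
$kI(\Delta)=\lceil d/2\rceil\log(n/k)$. For every bounded density with mild tail
decay, it is $kI(\Delta)=\log(n/k)$, in all dimensions. In both cases our upper and
lower bounds agree up to an additive $O_d(\log\log(n/k))$, even if $\Delta\to0$.
For bounded densities with convex support, we also compute the limiting
robustness radius and astuteness in the critical regime $k\sim\gamma\log n$.
\end{abstract}

\section{Introduction}

A classifier that is exposed to an adversary must be correct on a whole
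neighborhood of a typical input. For nearest neighbors, this is a much stronger
demand than accuracy. A few noisy labels that lie together create a tiny region
with the wrong prediction. A random test point will almost never fall in this
region, but an adversary can move a test point there.

Wang, Jha and Chaudhuri~\cite{WJC} introduced a framework for studying this
effect, and analyzed two regimes. For constant $k$, the robustness radius of
$k$-nearest neighbors ($k$-NN) tends to zero where labels are noisy. For
$k\gtrsim\sqrt{dn\log n}/\Delta$, their main theorem (Theorem~3.3 there) shows
that $k$-NN is robust in the interior of the region where
$|\Pr(y=1\mid x)-1/2|>\Delta$. They asked what happens in between. Subsequent
results imply that $k\gtrsim d\log n/\Delta^2$ is enough~\cite{Jiang,BDFM}, and a
one-dimensional example shows that the factor $\log n$ is needed~\cite{BC21}.
These results do not locate the transition, and do not say whether the factor $d$
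is real.

This work answers both questions. The relevant quantity is $kI(\Delta)$, where
$I(\Delta)=-\frac12\log(1-4\Delta^2)$ is the exponent with which a majority vote
fails.

First, we show that $k$-NN is robust for every distribution once $kI(\Delta)$
exceeds $\lceil d/2\rceil\log(n/k)$ by a lower order term. The guarantee holds for
finite samples, on the same region as in~\cite{WJC}. Slightly below this value,
there is a fixed distribution of instances on which robustness is zero with
probability tending to one. Its support is one-dimensional, so a low intrinsic
dimension does not help.

Next, we show that the factor $\lceil d/2\rceil$ becomes $1$ when the instances
have a bounded density with mild tail decay. We assume no lower bound on the
density, no continuity, and no regularity of the support. The constant $1$ cannot
be reduced for any density.

Finally, we describe the transition for bounded densities. If $k\sim\gamma\log n$,
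then robustness vanishes at points whose label bias is below
$\frac12\sqrt{1-e^{-2/\gamma}}$ and survives at points whose bias is above it. On
a convex support, for all but countably many $\gamma$, the robustness radius
converges to the distance to the low-bias region.

\subsection{Related Work}

\subsubsection{Related Work on Adversarial Examples}

The closest work after~\cite{WJC} is by Bhattacharjee and Chaudhuri~\cite{BC21}.
For $k/n\to0$, they show that $k$-NN is \emph{neighborhood consistent}, an
asymptotic form of robustness for all distributions, if and only if
$k/\log n\to\infty$. Their lower bound uses the uniform distribution on $[0,1]$.
Our results determine what happens at the logarithmic scale, and how large $k$
must be for a given $\Delta$ and $d$.

Other work changes the classifier. Pruning the training set is studied
in~\cite{WJC,YRWC,BC20}, and~\cite{ZPY} obtains minimax rates for adversarial risk
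under smoothness conditions using local polynomials. We study the unmodified
$k$-NN rule.

\subsubsection{Related Work on Nearest Neighbors}

Probability radii and class interiors were used in~\cite{CD14} to analyze
accuracy. Robustness follows from bounds that hold at all queries at once.
Jiang~\cite{Jiang} bounds the noise in $k$-NN regression uniformly by
$O(\sqrt{(d\log n+\log(1/\delta))/k})$, and bounds of the same order appear
in~\cite{BDFM,Portier}. They lead to the condition
$k\Delta^2\gtrsim d\log n+\log(1/\delta)$, the best that we know of in the
literature. On the line, $k$-NN votes are moving averages, and the constant
$1/I(\Delta)$ is the one in the Erd\H{o}s--R\'enyi law of large
numbers~\cite{ER}. Our lower bounds use the disjoint blocks argument behind that
law.

\subsubsection{Other Related Work}

The exponent $\lceil d/2\rceil$ is familiar from the worst-case size of Voronoi
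diagrams, including those of higher order~\cite{CS}. Our hard distribution adapts
Lenz's configuration of orthogonal circles (see~\cite{Erdos}). For fixed $\Delta$,
the count of Clarkson and Shor~\cite{CS} and a union bound would give the leading
term of our distribution-free upper bound. That route loses a multiple of
$d\log k$, which is of leading order when $k$ is a power of $n$. We avoid the loss
by Dudley's chaining method, applied under a tilted measure, together with a
version of the shallow packing lemma~\cite{DEG,Mustafa}.

For bounded densities we need a linear bound on the expected number of facets of
a random polytope inscribed in a sphere. Bounds of this type are classical for
uniform points on a sphere~\cite{BMT} and for Voronoi diagrams of uniform points in
a ball~\cite{Dwyer}. We prove the version that we need from a spherical
Blaschke--Petkantschin formula (compare~\cite{Zahle,EN}).

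\section{The Setting and Definitions}

\subsection{The Basic Setup}

Instances lie in $\R^d$ with the Euclidean norm, and labels lie in $\{0,1\}$. The
instance $X$ has distribution $\mu$, and $\eta(x)=\Pr(Y=1\mid X=x)$ is a Borel
function on $\R^d$. The training set consists of $n\ge2$ independent copies
$(X_i,Y_i)$ of $(X,Y)$. The adversary sees it, and may move a test input to any
nearby point of $\R^d$. Closed and open balls are written $B(x,r)$ and $B^o(x,r)$.

Throughout, $1\le k\le n$, $\delta\in(0,1)$, $\Delta\in(0,1/2)$, and
\[
 m=\lceil d/2\rceil,\qquad I=I(\Delta)=-\tfrac12\log(1-4\Delta^2)\ \ge\ 2\Delta^2 .
\]
Logarithms are natural. The letter $C$ denotes universal constants, and $C_d,c_d$
denote positive constants depending only on $d$. Their values may change from one
occurrence to the next.

\subsection{Robustness and Astuteness}

We use the notions of~\cite{WJC}.

\begin{definition}
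The \emph{robustness radius} of a classifier $f$ at $x$ is
$\rho(f,x)=\inf\{\|x'-x\|:f(x')\ne f(x)\}$. The \emph{robustness} and the
\emph{astuteness} of $f$ at radius $r$ are
\[
 R(f,r)=\Pr\big(\rho(f,X)\ge r\big),\qquad
 \Ast(f,r)=\Pr\big(\rho(f,X)\ge r,\ f(X)=Y\big).
\]
\end{definition}

\subsection{Nearest Neighbor and Bayes Optimal Classifiers}

The \emph{neighbor set} of $x$ consists of the indices of the $k$ training
instances closest to $x$, with ties broken by index. The $k$-NN classifier $f_n$
predicts $1$ at $x$ if the labels in this set sum to at least $k/2$, and $0$
otherwise. The Bayes Optimal classifier is $g(x)=\one(\eta(x)\ge1/2)$.

\section{Robustness of Nearest Neighbors}\label{sec:results}

We treat in turn values of $k$ below, above and at the threshold. All proofs are
in the Appendix.

\subsection{Low $k$ Regime}

Our first result applies to every density. It extends the non-robustness theorem
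of~\cite{WJC} from constant $k$ up to $kI\approx\log(n/k)$.

\begin{theorem}\label{thm:lowdensity}
Let $\Delta\le\Delta_0<1/2$ and $\epsilon>0$. Suppose that $\mu$ has a density,
that $|\eta-1/2|\le\Delta$ on $B(x,3\epsilon)$, and that
$w=\mu(B(x,\epsilon))\ge2k/n$. Then, with probability at least
\[
 1-3\exp\Big(-c\,\frac{nw}{k}\,\frac{e^{-kI}}{\sqrt{1+kI}}\Big),
\]
$f_n$ predicts both labels in $B(x,\epsilon)$, and hence $\rho(f_n,x)\le\epsilon$.
Here $c>0$ depends only on $d$ and $\Delta_0$.
\end{theorem}

For singular distributions the adversary can do better. By leaving the support,
it can assemble a neighbor set from $m$ groups of about $k/m$ points, and choose
each group separately.

\begin{theorem}\label{thm:lowworst}
For every $d$ and $r>0$ there is a distribution $\mu$, supported on $m$ curves in
a ball $B_0\subset\R^d$ of diameter less than $r$, with the following property.
Let $\eta\equiv1/2+\Delta$ with $\Delta\le\Delta_0<1/2$, and let $n\ge2(k+m)$. For
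each $y\in\{0,1\}$, the probability that $f_n$ predicts $y$ somewhere in $B_0$ is
at least
\[
 \big(1-me^{-n/(8m)}\big)\big(1-e^{-\tau}\big)^m,\qquad\text{where}\quad
 \tau=c\,\frac{n}{k+m}\,\frac{e^{-kI/m}}{\sqrt{1+kI/m}}
\]
and $c>0$ depends only on $\Delta_0$.
\end{theorem}

\paragraph{Remarks.}
Fix $d$, and let $k$ and $\Delta\le\Delta_0$ vary with $n$ so that $n/k\to\infty$.
For fixed $w>0$, the probability in Theorem~\ref{thm:lowdensity} tends to $1$ if
\begin{equation}\label{eq:fail1}
 kI\le\log(n/k)-\log\log(n/k).
\end{equation}
In Theorem~\ref{thm:lowworst} the Bayes Optimal classifier has robustness $1$.
Nevertheless, $R(f_n,r)=0$ with probability tending to $1$ if
\begin{equation}\label{eq:failm}
 kI\le m\log(n/k)-m\log\log(n/k).
\end{equation}

\subsection{High $k$ Regime}

We now show that the leading terms of \eqref{eq:fail1} and \eqref{eq:failm} are
both best possible.

\subsubsection{Definitions}

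Let $r_p(x)=\inf\{s:\mu(B(x,s))\ge p\}$, with $\inf\emptyset=\infty$ and
$B(x,\infty)=\R^d$. Following~\cite{WJC}, define the robust interior
\[
 \calX^+_{r,\Delta,p}=\big\{x\in\supp\mu:\ \eta\ge\tfrac12+\Delta
 \text{ on }B(x',r_p(x'))\text{ for all }x'\in B^o(x,r)\big\},
\]
and define $\calX^-_{r,\Delta,p}$ in the same way with $\eta\le\frac12-\Delta$.
The main theorem of~\cite{WJC} uses strict inequalities, so our interiors contain
the ones there. Set
\[
 p_n=\frac kn+\frac{C_0}{n}\Big(d\log n+\log\tfrac1\delta
       +\sqrt{k\big(d\log n+\log\tfrac1\delta\big)}\Big),
\]
as in the appendix of~\cite{WJC}. Here $C_0$ is the universal constant of
\cite[Lemma~16]{CD10}. That lemma states that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:balls}
 \text{every ball $B$ with $\mu(B)\ge p_n$ contains at least $k$ training instances.}
\end{equation}

\begin{definition}
A classifier $f$ is \emph{$(\Delta,p)$-robust} if, for every $r>0$, it equals $1$
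on $B^o(x,r)$ for all $x\in\calX^+_{r,\Delta,p}$ and equals $0$ on $B^o(x,r)$ for
all $x\in\calX^-_{r,\Delta,p}$.
\end{definition}

Such a classifier has robustness radius at least $r$ on both interiors, and it
agrees with $g$ there. Consequently
\[
 \Ast(f,r)\ge\E\big[\eta(X)\one(X\in\calX^+_{r,\Delta,p})\big]
 +\E\big[(1-\eta(X))\one(X\in\calX^-_{r,\Delta,p})\big].
\]

\subsubsection{Main Results}

The first guarantee makes no assumption on the distribution.

\begin{theorem}\label{thm:highworst}
There is a universal constant $C$ such that the following holds for all $d$, $\mu$
and $\eta$. Let $\Lambda=\lceil d/2\rceil\log(n/k)+\log(1/\delta)$. If
\[
 kI(\Delta)\ \ge\ \Lambda+Cd\log(2+\Lambda/d),
\]
then $f_n$ is $(\Delta,p_n)$-robust with probability at least $1-2\delta$.
\end{theorem}

An upper bound on the density removes the dimension from the leading term.

\begin{theorem}\label{thm:highdensity}
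Suppose that $\mu$ has a density that is at most $L(1+\|z\|^2)^{-d}$ at each
$z\in\R^d$, where $L\ge1$. Let $\Lambda=\log(n/k)+\log(L/\delta)$. If
\[
 kI(\Delta)\ \ge\ \Lambda+C_d\log(2+\Lambda),
\]
then $f_n$ is $(\Delta,p_n)$-robust with probability at least $1-2\delta$.
\end{theorem}

\paragraph{Remarks.}
First, the condition of Theorem~\ref{thm:highworst} holds whenever
$k\Delta^2\ge C(d\log(en/k)+\log(1/\delta))$. The hypothesis of~\cite{WJC} is
$k^2\Delta^2\ge Cn(d\log n+\log(1/\delta))$, which implies this because $k\le n$.
Their theorem is therefore a special case, as is the later condition
$k\Delta^2\ge C(d\log n+\log(1/\delta))$.

Second, for fixed $d$, $\delta$ and $L$, the two theorems match \eqref{eq:failm}
and \eqref{eq:fail1} up to $O(\log\log(n/k))$. For fixed $\Delta$, the number of
neighbors that robustness requires is thus
\[
 \frac{\lceil d/2\rceil\log n}{I(\Delta)}+O(\log\log n)
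 \qquad\text{and}\qquad
 \frac{\log n}{I(\Delta)}+O(\log\log n),
\]
in the worst case and under the density assumption respectively. That assumption
covers all bounded densities with bounded support, all log-concave densities, and
finite mixtures of these.

Third, the dependence on $\delta$ in Theorem~\ref{thm:highworst} is also sharp.
For large $n$, Theorem~\ref{thm:lowworst} gives a failure probability of at least
$c\min\{1,(n/k)^me^{-kI}(1+kI)^{-m/2}\}$, with $c=c(d,\Delta_0)>0$. So the two
terms of $\Lambda$ must be added, each with the stated coefficient.

\subsection{Critical Regime}

Suppose now that $k/\log n\to\gamma\in(0,\infty)$. Let
$\Delta_\gamma=\frac12\sqrt{1-e^{-2/\gamma}}$, which solves
$\gamma I(\Delta_\gamma)=1$, and let
\[
 Z_\gamma=\{z\in\supp\mu:\ |\eta(z)-1/2|\le\Delta_\gamma\}.
\]
We use the convention $\dist(x,\emptyset)=\infty$.

\begin{theorem}\label{thm:critical}
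Let $\mu$ have a locally bounded density, let $\eta$ be continuous, and let
$k/\log n\to\gamma\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Let $x\in\supp\mu$. If $|\eta(x)-1/2|<\Delta_\gamma$, then
$\rho(f_n,x)\to0$ in probability. If $|\eta(x)-1/2|>\Delta_\gamma$, then
$\Pr(\rho(f_n,x)\ge r)\to1$ for some $r>0$.
\item[(b)] Suppose that $\supp\mu$ is convex. For all $\gamma$ outside a countable
set, $\rho(f_n,x)\to\dist(x,Z_\gamma)$ in probability for every $x\in\supp\mu$.
For these $\gamma$ and every $r>0$,
\begin{align*}
 \E\,R(f_n,r)&\to\Pr\big(\dist(X,Z_\gamma)\ge r\big),\\
 \E\,\Ast(f_n,r)&\to\E\big[\max\{\eta(X),1-\eta(X)\}\,\one(\dist(X,Z_\gamma)\ge r)\big].
\end{align*}
\end{enumerate}
\end{theorem}

\paragraph{Remarks.}
The limit of $\E R(f_n,r)$ is the \emph{distributional robustness} of~\cite{WJC}.
A value of $\gamma$ is excluded only if $\Delta_\gamma$ is the value of
$|\eta-1/2|$ at a local minimum on $\supp\mu$. In the example of~\cite{BC21},
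$\mu$ is uniform on $[0,1]$ and $\eta(x)=x$ there. No $\gamma$ is excluded, and
the limiting radius is $\max\{0,|x-1/2|-\Delta_\gamma\}$.

\section{Conclusion}

We have determined to leading order how many neighbors make $k$-NN robust, both
for arbitrary distributions and for bounded densities. The dimension enters the
first threshold through the factor $\lceil d/2\rceil$, and it does not enter the
second.

We have not determined the coefficient of the $\log\log(n/k)$ term. It would also
be interesting to find the thresholds for other norms, and the limiting radius on
non-convex supports.

\appendix
\section{Proofs from Section~\ref{sec:results}}

Define $\lambda>0$ by $\tanh\lambda=2\Delta$, so that $I=\log\cosh\lambda$. A random
sign $\xi$ with $\Pr(\xi=1)=1/2-\Delta$ satisfies
\begin{equation}\label{eq:tilt}
 \Pr(\xi=s)=\tfrac12e^{-\lambda s-I}\quad(s=\pm1),\qquad \E e^{\lambda\xi}=e^{-I}.
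\end{equation}
We repeatedly use that the labels are independent given the instances.

\subsection{Proofs for Low $k$}

We start with a standard binomial estimate.

\begin{lemma}\label{lem:block}
Let $\Delta\le\Delta_0<1/2$. Suppose each of $j\ge1$ independent labels equals $y$
with probability at least $1/2-\Delta$. Then a strict majority of them equal $y$
with probability at least $c\,e^{-jI}/\sqrt{1+jI}$, where $c=c(\Delta_0)>0$.
\end{lemma}

\begin{proof}
By monotonicity we may take all the probabilities equal to $1/2-\Delta$. Let $S$ be
a sum of $j$ independent uniform signs, and let
$t=\max\{2,\min(\sqrt j,1/\lambda)\}$. By \eqref{eq:tilt}, the probability in
question is
\[
 e^{-jI}\,\E\big[e^{-\lambda S}\one(S>0)\big]\ge e^{-jI-\lambda t}\Pr(0<S\le t).
\]
The interval $(0,t]$ contains at least $t/4$ possible values of $S$. Since
$t\le2\sqrt j$, each has probability at least $1/(C\sqrt j)$ by Stirling's formula.
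Also $\lambda t\le\max(2\lambda,1)$ and $t/\sqrt j\ge(1+j\lambda^2)^{-1/2}$. The
lemma follows because $\lambda$ and $\lambda^2/I$ are bounded for
$\Delta\le\Delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdensity}]
By the Chernoff bound, with probability at least $1-e^{-nw/8}$ the ball
$B(x,\epsilon)$ contains at least $nw/2\ge k$ instances. Almost surely, the
distances from any one instance to all the instances are distinct. Condition on
instances with these two properties.

For each $X_i\in B(x,\epsilon)$, choose a closed ball of positive radius centered
at $X_i$ that contains exactly $k$ instances. These form the neighbor set of $X_i$.
They lie within $2\epsilon$ of $X_i$, and so in $B(x,3\epsilon)$.

By Besicovitch's covering theorem~\cite[Theorem~2.7]{Mattila}, the centers are
covered by the union of $C_d$ subfamilies, each consisting of pairwise disjoint
balls. Each ball covers at most $k$ centers, so some subfamily has at least
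$nw/(2C_dk)$ members. The votes at their centers are independent. By
Lemma~\ref{lem:block}, a given label is predicted at none of these centers with
probability at most
\[
 \exp\Big(-\frac{nw}{2C_dk}\cdot\frac{c\,e^{-kI}}{\sqrt{1+kI}}\Big).
\]
Adding the failure probabilities for the two labels and for the Chernoff bound
proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowworst}]
We work in $\R\times(\R^2)^{m-1}=\R^{2m-1}\subseteq\R^d$. For $t\in[0,1]$, let
$\Gamma_1(t)$ have entry $t$ in the first factor. For $2\le j\le m$, let
$\Gamma_j(t)$ have entry $(\cos t,\sin t)$ in the $j$th factor. All other entries
are zero. Let $\mu$ be the law of $\Gamma_j(t)$ when $j$ and $t$ are independent
and uniform.

We claim that any intervals $[a_j,b_j]\subseteq[0,1]$, one for each curve, are cut
out by a single ball. Put $t_j=(a_j+b_j)/2$, $h_j=(b_j-a_j)/2$ and
$\kappa=a_1b_1\in[0,1]$. Define
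\[
 x=\Gamma_1(t_1)+\sum_{j=2}^m\frac{1+\kappa}{2\cos h_j}\,\Gamma_j(t_j),\qquad
 Q(z)=\|z\|^2-2\langle x,z\rangle+\kappa .
\]
Then
\[
 Q(\Gamma_1(t))=(t-a_1)(t-b_1),\qquad
 Q(\Gamma_j(t))=(1+\kappa)\Big(1-\frac{\cos(t-t_j)}{\cos h_j}\Big)\quad(j\ge2).
\]
So the ball $\{Q\le0\}$, whose center is $x$, contains $\Gamma_j(t)$ exactly when
$t\in[a_j,b_j]$. This proves the claim. Since $\cos h_j\ge1/2$, both $x$ and the
curves lie in $B_0=B(0,2\sqrt m)$. Rescaling the whole construction makes the
diameter of $B_0$ less than $r$.

Write $k=k_1+\dots+k_m$ with $0\le k_j\le\lceil k/m\rceil$. With probability at
least $1-me^{-n/(8m)}$, every curve carries at least $n/(2m)$ instances, all
distinct. Condition on such instances. If $k_j\ge1$, then curve $j$ has at least
$\lfloor n/(2(k+m))\rfloor\ge n/(4(k+m))$ disjoint blocks of $k_j$ consecutive
instances. We have $k_jI\le kI/m+I(\Delta_0)$. By Lemma~\ref{lem:block}, with
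probability at least $1-e^{-\tau}$ one of these blocks has a strict majority of
label $y$. These events are independent for different curves.

Suppose they all occur. Let $[a_j,b_j]$ be the interval spanned by such a block on
curve $j$. If $k_j=0$, take instead a single point that is not an instance. The
ball from the claim contains exactly the $k$ instances in the chosen blocks. They
form the neighbor set of $x$, and so $f_n(x)=y$.
\end{proof}

\subsection{Proofs for High $k$}

Both guarantees follow from a more technical statement. Put
\[
 D=d+1,\qquad K=(1+kI/D)\log(en/k)\ \ge1 .
\]
Note that $m=\lfloor D/2\rfloor$ and $2\le D\le3m$.

\begin{theorem}\label{thm:tech}
Let $W\subseteq\R^d$ be a Borel set on which $\eta\ge1/2+\Delta$. Let $E_W$ be the
event that some $x'\in\R^d$ has all its $k$ nearest neighbors in $W$, and their
labels sum to at most $k/2$.
\begin{enumerate}
\item[(a)] For every $\mu$, we have $\Pr(E_W)\le(CK^2)^D(n/k)^me^{-kI}$.
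\item[(b)] If the restriction of $\mu$ to $W$ has density at most
$L(1+\|z\|^2)^{-d}$, where $L\ge1$, then $\Pr(E_W)\le C_dLK^{2D}(n/k)e^{-kI}$.
\end{enumerate}
The same holds with the two labels exchanged.
\end{theorem}

We will lift the instances to $\R^D$, where neighbor sets are cut out by
halfspaces. Section~\ref{sec:votes} bounds the probability of a wrong vote in terms
of the number of facets of the convex hull of a small subsample.
Section~\ref{sec:facets} counts these facets for bounded densities, and
Section~\ref{sec:finish} combines the two.

\subsubsection{From Votes to Facets}\label{sec:votes}

Fix points $P_i\in\R^D$, indexed by $J\subseteq\{1,\dots,n\}$, in \emph{general
position}: any $D+1$ or fewer of them are affinely independent. A \emph{$k$-set} is
a set $A\subseteq J$ of size $k$ such that some affine function is positive on the
points of $A$ and negative on the others. The family of $k$-sets has VC dimension
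at most $v=D+1$. The distance between two sets is the size of their symmetric
difference.

An oriented hyperplane through $D$ points of a configuration has \emph{level} $j$
if exactly $j$ points of the configuration lie strictly on its positive side. Those
of level $0$ are called \emph{facets}. A \emph{$q$-sample} keeps each point
independently with probability $q$. Let $\Phi(q)$ be the expected number of facets
of a $q$-sample.

We use two results of Haussler~\cite{Haussler} on families of VC dimension at most
$v$ over a ground set of at most $n$ elements.
\begin{enumerate}
\item[(H1)] If the members are at pairwise distance at least $s\in(0,n]$, then there
are at most $e(v+1)(2en/s)^v$ of them.
\item[(H2)] If $(\chi_i)$ is the indicator vector of a random member, with any
distribution, then $\sum_i\E\Var(\chi_i\mid\chi_l,\ l\ne i)\le v$.
\end{enumerate}
The next lemma combines the arguments of~\cite{Haussler,Mustafa} and~\cite{CS},
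keeping track of $\Phi$ and of the dependence on $D$.

\begin{lemma}\label{lem:pack}
Let $\theta\in(0,1]$ and let $\calP$ be a family of $k$-sets. If $\theta<1$, assume
that its members are at pairwise distance at least $4v/\theta$. Let
$q=D\theta/(D+4\theta k)$. Then $q\le D/(4k)$ and
\[
 |\calP|\le4\big(2e(1+4\theta k/D)\big)^D\big(1+\Phi(q)\big).
\]
\end{lemma}

\begin{proof}
We may assume $\calP\neq\emptyset$. Let $U$ be a $\theta$-sample, and let $N$ be
the number of distinct traces $A\cap U$ with $A\in\calP$. We first show that
$\E N\ge|\calP|/2$. This is clear if $\theta=1$. Otherwise, draw $A$ uniformly from
$\calP$, with indicator vector $\chi$. Draw $A'$ uniformly among the members with
the same trace as $A$. Then $\Pr(A=A')=\E N/|\calP|$. Apply (H2) to the traces on
$U$ and average over $U$. The event $i\in U$ is independent of $U\setminus\{i\}$,
so
\begin{align*}
 v&\ge\theta\sum_{i\in J}\E\Var(\chi_i\mid U,\chi_{U\setminus\{i\}})
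 \ge\theta\sum_{i\in J}\E\Var(\chi_i\mid U,\chi_U)\\
 &=\frac\theta2\,\E|A\triangle A'|\ge2v\Big(1-\frac{\E N}{|\calP|}\Big).
\end{align*}
This gives $\E N\ge|\calP|/2$.

Let $j=4\theta k$. By Markov's inequality, the expected number of $A\in\calP$ with
$|A\cap U|>j$ is at most $|\calP|/4$. So the expected number of traces of size at
most $j$ is at least $|\calP|/4$.

Let $G$ be the number of oriented hyperplanes of level at most $j$ in the
configuration $U$. We claim that at most $2^D(1+G)$ traces have size at most $j$.
This is clear if $|U|\le D$. Otherwise, for such a trace $T$, consider the affine
functions that are nonnegative on $T$ and nonpositive on $U\setminus T$. They form
a nonzero pointed polyhedral cone in a space of dimension $D+1$. A function on an
extreme ray of this cone vanishes at exactly $D$ points of $U$. The trace $T$
consists of the points where this function is positive, together with a subset of
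those $D$ points. This proves the claim, and hence $|\calP|\le4\cdot2^D(1+\E G)$.

Finally, keep each point of $U$ with probability $u=D/(D+j)$. The result is a
$q$-sample. Each hyperplane counted by $G$ becomes one of its facets with
probability at least $u^D(1-u)^j\ge(u/e)^D$. Therefore $\E G\le(e/u)^D\Phi(q)$, and
the lemma follows.
\end{proof}

\begin{lemma}\label{lem:votes}
Let $Y_i$, $i\in J$, be independent labels with $\Pr(Y_i=1)\ge1/2+\Delta$. There is
a sampling probability $q\le D/(4k)$, depending only on $n,k,d,\Delta$, such that
\[
 \Pr\Big(\sum_{i\in A}Y_i\le k/2\text{ for some $k$-set }A\Big)
 \le(CK^2)^D\big(1+\Phi(q)\big)e^{-kI}.
\]
\end{lemma}

\begin{proof}
By monotonicity, assume $\Pr(Y_i=1)=1/2+\Delta$. Put $\xi_i=1-2Y_i$ and
$S(A)=\sum_{i\in A}\xi_i$. We must bound the probability that $S(A)\ge0$ for some
$k$-set $A$. For a single $A$ this probability is at most $e^{-kI}$, by
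\eqref{eq:tilt}.

If $\lambda>1$, then $I>2/5$, and so $4k/D\le10K$. Lemma~\ref{lem:pack} with
$\theta=1$ and a union bound give the result. From now on let $\lambda\le1$, so
that $\lambda^2\le3I$.

\emph{Nets.} For $j\ge0$ let $s_j=4^{-j}k/K^2$, and let $\calN_j$ be a maximal
family of $k$-sets at pairwise distance greater than $s_j$. Choose $j^*\ge1$ with
$s_{j^*}<1$, so that $\calN_{j^*}$ contains all $k$-sets. By maximality, each
$B\in\calN_j$ with $j\ge1$ has a parent $\pi_j(B)\in\calN_{j-1}$ within distance
$s_{j-1}$. Following parents from level $j^*$ assigns to every $k$-set a
\emph{root} in $\calN_0$.

Take $\theta=\min(1,4v/s_0)$. Then $4\theta k/D\le24K^2$, and
Lemma~\ref{lem:pack} gives
\begin{equation}\label{eq:roots}
 |\calN_0|\le(CK^2)^D(1+\Phi(q)).
\end{equation}
Since $\log(en/k)\le K$, (H1) gives $\log|\calN_j|\le CDKj$ for $j\ge1$.

\emph{Tilting.} Fix a root $A_0$, and let $\tilde\E$ denote expectation under the
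probability measure with density $e^{\lambda S(A_0)+kI}$. Under this measure the
$\xi_i$ remain independent. They have mean $0$ on $A_0$ and mean $-2\Delta$
elsewhere. Let
\[
 \tilde S(A)=S(A)-\tilde\E S(A),\qquad
 M_j=\max_{B\in\calN_j}\big(\tilde S(B)-\tilde S(\pi_j(B))\big).
\]
We have $\tilde\E S(A)\le0=\tilde\E S(A_0)$ for all $A$. So every $A$ with root
$A_0$ satisfies $S(A)\le S(A_0)+\sum_{j=1}^{j^*}M_j$. By Markov's inequality,
\begin{equation}\label{eq:oneroot}
 \Pr\big(S(A)\ge0\text{ for some $A$ with root }A_0\big)
 \le e^{-kI}\,\tilde\E\exp\Big(\lambda\sum_jM_j\Big).
\end{equation}

\emph{Chaining.} Each difference in $M_j$ is a sum of at most $s_{j-1}$ independent
centered variables, each with range of length $2$. Hoeffding's lemma gives
$\tilde\E e^{tM_j}\le|\calN_j|e^{t^2s_{j-1}/2}$ for $t>0$. The weights
$w_j=2^{-j}/K$ sum to at most $1$, so H\"older's inequality yields
\begin{align*}
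 \log\tilde\E\exp\Big(\lambda\sum_jM_j\Big)
 &\le\sum_jw_j\log\tilde\E e^{\lambda M_j/w_j}
 \le\sum_j\Big(w_j\log|\calN_j|+\frac{\lambda^2s_{j-1}}{2w_j}\Big)\\
 &\le CD+\frac{2\lambda^2k}{K}.
\end{align*}
The last term is at most $6kI/K\le6D$. Thus \eqref{eq:oneroot} is at most
$e^{CD-kI}$. Summing over the roots with \eqref{eq:roots} completes the proof.
\end{proof}

\subsubsection{Facets under a Bounded Density}\label{sec:facets}

Let $\calH^j$ denote $j$-dimensional Hausdorff measure. For $j+1$ points, let $V_j$
be $j!$ times the $j$-dimensional volume of their convex hull. We first show that a
bounded density cannot make typical simplices small. Sharp inequalities of this
kind in Euclidean space appear in~\cite{PP}, but a crude one is enough here.

\begin{lemma}\label{lem:simplex}
Let $d\ge2$. Let $z_1,\dots,z_d$ be independent draws from a distribution on a
sphere of any radius in $\R^d$, with density at most $\kappa$ with respect to
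$\calH^{d-1}$. Then $\E V_{d-1}(z_1,\dots,z_d)\ge c_d/\kappa$.
\end{lemma}

\begin{proof}
Consider first $d+1$ independent draws $y_1,\dots,y_{d+1}$ from a density on
$\R^{d-1}$ that is bounded by $\kappa'$. By symmetry, with probability at least
$1/(d+1)$ the first $d$ of them span a simplex of largest volume among all
$d$-tuples. In that case Cramer's rule places $y_{d+1}$ in the parallelepiped
$y_1+\sum_{i=2}^d[-1,1](y_i-y_1)$. Hence
\[
 \frac1{d+1}\le\kappa'\,2^{d-1}\,\E V_{d-1}(y_1,\dots,y_d).
\]

Now let the sphere have center $0$ and radius $b$. It is covered by the $2d$ caps
on which some coordinate is at least $b/\sqrt d$ or at most $-b/\sqrt d$. One of
these caps has probability at least $1/(2d)$. Condition on the event that all $d$
points fall in it, which has probability at least $(2d)^{-d}$. Deleting the
corresponding coordinate is injective on the cap, and shrinks area by a factor of
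at most $\sqrt d$. The projected points therefore have density at most
$\kappa'=2d^{3/2}\kappa$. Projection does not increase $V_{d-1}$, so the lemma
follows.
\end{proof}

\begin{lemma}\label{lem:facets}
Let $\sigma$ be a distribution on the unit sphere $\Sph^d\subset\R^{d+1}$ with
density $h\le L$ with respect to $\calH^d$. The expected number $F_t$ of facets of
$t$ independent draws from $\sigma$ is at most $C_dLt$.
\end{lemma}

\begin{proof}
If $d=1$, then $F_t\le t$ and $L\ge1/(2\pi)$. If $t\le d$, there are no facets. So
let $d\ge2$ and $t\ge d+1$. The points are almost surely in general position. We
compare $F_t$ with an intrinsic volume of the convex hull of $t-1$ points.

\emph{An integral formula.} For $u\in\Sph^d$ and $a\in(-1,1)$, the slice
$\{z\in\Sph^d:\langle u,z\rangle=a\}$ is a sphere of radius $b=\sqrt{1-a^2}$. Let
$\nu=\nu_{u,a}$ be the measure $(h/b)\,\calH^{d-1}$ on this slice. The coarea
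formula gives $\sigma=\int\nu_{u,a}\,da$ for each $u$. For $1\le j\le d$ and
$\mathbf z=(z_0,\dots,z_j)$, let $U(\mathbf z)$ be the set of unit vectors
orthogonal to all $z_i-z_0$. We claim that, for measurable $\phi\ge0$,
\begin{multline}\label{eq:BP}
 \int\!\!\int_{U(\mathbf z)}\phi(u,\langle u,z_0\rangle,\mathbf z)\,
 d\calH^{d-j}(u)\,d\sigma^{j+1}(\mathbf z)\\
 =\int_{\Sph^d}\int_{-1}^1\int\phi(u,a,\mathbf z)\,V_j(\mathbf z)\,
 d\nu_{u,a}^{j+1}(\mathbf z)\,da\,du .
\end{multline}

To see this, consider the map $G(u,\mathbf z)=(\langle u,z_i-z_0\rangle)_{i=1}^j$
on the open subset of $(\Sph^d)^{j+2}$ where $V_j>0$. Suppose the variables are
split into two groups $(\alpha,\beta)$ such that the partial Jacobian
$\Jac_\beta G$ is positive on $\{G=0\}$. The projection of the manifold $\{G=0\}$
onto $\alpha$ has Jacobian $\Jac_\beta G/\Jac G$. So the coarea formula gives, for
$\Psi\ge0$,
\[
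 \int_{\{G=0\}}\frac{\Psi}{\Jac G}
 =\int d\alpha\int_{\{\beta:\,G(\alpha,\beta)=0\}}\frac{\Psi}{\Jac_\beta G}.
\]
Take $\Psi=\phi V_j\prod_{i=0}^jh(z_i)$. For $\beta=u$, the gradients of the
components of $G$ are the vectors $z_i-z_0\in u^\perp$. Thus $\Jac_\beta G=V_j$,
and we get the left side of \eqref{eq:BP}. For $\beta=(z_1,\dots,z_j)$, the
gradients are orthogonal and have length $b>0$. Thus $\Jac_\beta G=b^j$, and after
slicing the integral over $z_0$ we get the right side. This proves \eqref{eq:BP}.

\emph{Two expectations.} Let
$\omega(u,a)=\sigma(\{z:\langle u,z\rangle\le a\})^{t-d-1}$. Formula \eqref{eq:BP}
with $j=d$ and $\phi=\omega$ gives
\begin{equation}\label{eq:Ft}
 F_t=\binom t{d+1}\iint\omega(u,a)\Big(\int V_d\,d\nu^{d+1}\Big)da\,du .
\end{equation}

Next, let $\Pi$ be the convex hull of $t-1$ independent draws from $\sigma$. Each
$(d-1)$-dimensional face of $\Pi$ is a simplex. Its unit outer normals form an arc
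of a great circle, or the whole circle. Let $T$ be the sum, over these faces, of
$V_{d-1}$ times the length of this arc. The $(d-1)$th intrinsic volume of a
polytope is the sum, over its $(d-1)$-faces, of volume times external angle, and
intrinsic volumes are monotone under inclusion of convex
bodies~\cite[Chapters~4 and~5]{Schneider}. Hence $T$ is $2\pi(d-1)!$ times this
intrinsic volume. Since $\Pi$ lies in the unit ball, $T\le C_d$.

A vector $u$ orthogonal to the affine hull of $d$ of the points is an outer normal
there exactly when the other $t-1-d$ points lie below the corresponding hyperplane.
So \eqref{eq:BP} with $j=d-1$ and $\phi=\omega V_{d-1}$ gives
\begin{equation}\label{eq:T}
 C_d\ge\E T=\binom{t-1}d\iint\omega(u,a)\Big(\int V_{d-1}^2\,d\nu^d\Big)da\,du .
\end{equation}

\emph{Comparison.} Fix $(u,a)$ such that the total mass $M$ of $\nu$ is positive.
The distribution $\nu/M$ has density at most $L/(bM)$. Let $\bar V$ be the mean of
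$V_{d-1}$ for $d$ independent draws from it. Lemma~\ref{lem:simplex} gives
$bM\le C_dL\bar V$. The slice has diameter $2b$, so
$V_d(z_0,\dots,z_d)\le2b\,V_{d-1}(z_1,\dots,z_d)$. By these two facts and Jensen's
inequality,
\[
 \int V_d\,d\nu^{d+1}\le2bM^{d+1}\bar V\le C_dL\,M^d\bar V^2
 \le C_dL\int V_{d-1}^2\,d\nu^d .
\]
Since $\binom t{d+1}=\frac t{d+1}\binom{t-1}d$, equations \eqref{eq:Ft} and
\eqref{eq:T} now give $F_t\le C_dLt$.
\end{proof}

\subsubsection{Robustness of $k$-Nearest Neighbors}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
Condition on the instances, and let $J=\{i:X_i\in W\}$. In each part we construct
points $P_i\in\R^D$, $i\in J$, in general position, such that every neighbor set
contained in $J$ is a $k$-set. Lemma~\ref{lem:votes} then bounds the conditional
probability of $E_W$, and it remains to bound $\Phi(q)$.

(a) There are finitely many neighbor sets, and we choose one query $x'$ for each.
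Let $P_i=(X_i,\|X_i\|^2+\epsilon i)$. The quantity $\|X_i-x'\|^2+\epsilon i$ is an
affine function of $P_i$. For small $\epsilon>0$ and every chosen $x'$, it orders
the instances strictly by distance and then by index. So the neighbor sets
contained in $J$ are $k$-sets. A small perturbation puts the $P_i$ in general
position and preserves these finitely many strict separations.

By the Upper Bound Theorem~\cite{McMullen}, the number of facets of $t>D$ points is
at most
\[
 \binom{t-\lceil D/2\rceil}{m}+\binom{t-m-1}{\lceil D/2\rceil-1}\le2\binom tm .
\]
The bound $2\binom tm$ also holds for $t\le D$. Since $q\le D/(4k)$ and $D\le3m$,
\[
 \Phi(q)\le2\binom nmq^m\le2(enq/m)^m\le2(3n/k)^m .
\]
This proves (a).

(b) We may assume $\mu(W)>0$. Let $P_i=\psi(X_i)$, where
$\psi(z)=(2z,\|z\|^2-1)/(1+\|z\|^2)$ is the inverse stereographic projection onto
$\Sph^d$. Its Jacobian is $(2/(1+\|z\|^2))^d$. So, given $X\in W$, the point
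$\psi(X)$ has density at most $L/\mu(W)$. In particular, the $P_i$ are almost
surely in general position.

Let $A\subseteq J$ be the neighbor set of $x'$, and let $s$ be the distance from
$x'$ to its $k$th neighbor. The function $(s^2-\|z-x'\|^2)/(1+\|z\|^2)$ is a
nonzero affine function of $\psi(z)$. It is nonnegative on $A$ and nonpositive on
$J\setminus A$. By general position, the points $P_i$ at which it vanishes are
affinely independent. A small perturbation of the function therefore makes all the
signs strict, and $A$ is a $k$-set.

Now average over the instances. The size of the $q$-sample has mean $nq\mu(W)$.
Given its size, it consists of independent draws from the law of $\psi(X)$ given
$X\in W$. Lemma~\ref{lem:facets} gives $\E\Phi(q)\le C_dLnq\le C_dLn/k$, which
proves (b).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:highworst} and~\ref{thm:highdensity}]
Apply Theorem~\ref{thm:tech} to $W^+=\{\eta\ge1/2+\Delta\}$ and, with the labels
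exchanged, to $W^-=\{\eta\le1/2-\Delta\}$. Suppose that \eqref{eq:balls} holds and
that neither $E_{W^+}$ nor $E_{W^-}$ occurs. Let $x\in\calX^+_{r,\Delta,p_n}$ and
$x'\in B^o(x,r)$. The ball $B(x',r_{p_n}(x'))$ either has mass at least $p_n$ or is
all of $\R^d$, so it contains the $k$ nearest neighbors of $x'$. It lies in $W^+$,
and hence $f_n(x')=1$. The other interior is symmetric, so $f_n$ is
$(\Delta,p_n)$-robust. It remains to show that $\Pr(E_{W^\pm})\le\delta/2$.

For Theorem~\ref{thm:highworst}, put $a=\Lambda/D$ and $b=(kI-\Lambda)/D\ge0$.
Part (a) of Theorem~\ref{thm:tech} reads $\Pr(E_{W^\pm})\le\delta(CK^2e^{-b})^D$.
We have $\log(en/k)\le1+\Lambda/m\le3(1+a)$, and so $K\le3(1+a)^2(1+b)$. Therefore
\[
 \Pr(E_{W^\pm})\le\delta\big(C(1+a)^4e^{-b/2}\big)^D .
\]
This is at most $\delta/2$ once $b\ge8\log(1+a)+C$. The hypothesis guarantees this
inequality if its constant is large enough.

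For Theorem~\ref{thm:highdensity}, put $b=kI-\Lambda\ge0$. Then
$K\le(1+\Lambda)^2(1+b)$, and part (b) of Theorem~\ref{thm:tech} gives
\[
 \Pr(E_{W^\pm})\le\delta\,C_dK^{2D}e^{-b}\le\delta\,C_d(1+\Lambda)^{4D}e^{-b/2}.
\]
Again this is at most $\delta/2$ if the constant in the hypothesis is large enough.
\end{proof}

\subsection{Proofs for the Critical Regime}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Write $\mathcal S=\supp\mu$, and call an event \emph{likely} if its probability
tends to $1$. Since $k/n\to0$, any fixed ball of positive radius centered in
$\mathcal S$ is likely to contain at least $k$ instances. We use two further facts.
\begin{enumerate}
\item[(i)] Let $z\in\mathcal S$ satisfy $|\eta(z)-1/2|<\Delta_\gamma$, and let
$\epsilon>0$. Then $f_n$ is likely to predict both labels in $B(z,\epsilon)$. To
see this, shrink $\epsilon$ so that $|\eta-1/2|\le\Delta<\Delta_\gamma$ on
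$B(z,3\epsilon)$. Then $\gamma I(\Delta)<1$, and the probability in
Theorem~\ref{thm:lowdensity} tends to $1$.
\item[(ii)] Let $W$ be compact, with $\eta>1/2+\Delta_\gamma$ on $W$. Then it is
likely that $f_n(x')=1$ for every $x'$ whose $k$ nearest neighbors lie in $W$.
Indeed, $\eta\ge1/2+\Delta$ on $W$ for some $\Delta\in(\Delta_\gamma,1/2)$, and the
density is bounded on $W$. Theorem~\ref{thm:tech}(b) gives
$\Pr(E_W)\le n^{1-\gamma I(\Delta)+o(1)}\to0$. The same holds with the labels
exchanged.
\end{enumerate}

(a) The first claim follows from (i). For the second, choose $r>0$ so that (ii)
applies to $W=B(x,3r)$. If $B(x,r)$ contains at least $k$ instances, then every
$x'\in B(x,r)$ has all its $k$ nearest neighbors in $W$. So it is likely that
$\rho(f_n,x)\ge r$.

(b) The function $|\eta-1/2|$ on $\mathcal S$ takes only countably many values at
its local minima, because each such value is its infimum over a member of a
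countable base. Exclude the $\gamma$ for which $\Delta_\gamma$ is one of these
values. Then every point of $Z_\gamma$ is a limit of points to which (i) applies.
Hence, for every $\epsilon>0$, it is likely that
$\rho(f_n,x)\le\dist(x,Z_\gamma)+\epsilon$.

For the other direction, let $0<r<r'<\dist(x,Z_\gamma)$ and
$W=\mathcal S\cap B(x,r')$. This set is compact, connected and disjoint from
$Z_\gamma$, so (ii) applies to it with the label $g(x)$. Choose $\epsilon>0$ with
$2r\epsilon+\epsilon^2\le(r'-r)^2$. By taking a finite $\epsilon/2$-net of $W$, we
see that it is likely that all the balls $B(y,\epsilon)$, $y\in W$, contain at
least $k$ instances. Assume this.

Let $x'\in B(x,r)$, and let $y$ be its projection onto the closed convex set
$\mathcal S$. Then $\|y-x\|\le r$ and $\|x'-y\|\le r$. Each of the $k$ nearest
neighbors $z$ of $x'$ lies in $\mathcal S$ and satisfies
$\|z-x'\|\le\|x'-y\|+\epsilon$. By convexity $\langle z-y,x'-y\rangle\le0$, so
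\[
 \|z-y\|^2\le\|z-x'\|^2-\|x'-y\|^2\le2r\epsilon+\epsilon^2\le(r'-r)^2 .
\]
Thus $z\in W$. By (ii), it is likely that $f_n=g(x)$ on all of $B(x,r)$. This
proves the convergence of the robustness radius.

Finally, fix $r>0$. Each point of $\{x:\dist(x,Z_\gamma)=r\}$ lies on the boundary
of an open ball of radius $r$ that is disjoint from this set. The set therefore has
no Lebesgue density points, and it is $\mu$-null. If $\dist(x,Z_\gamma)<r$, then
$\Pr(\rho(f_n,x)\ge r)\to0$. If $\dist(x,Z_\gamma)>r$, then
$\Pr(\rho(f_n,x)\ge r,\ f_n(x)=g(x))\to1$. Both limits in (b) follow by Fubini's
theorem and dominated convergence.
\end{proof}

\end{document}
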